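# The connected vertex cover problem without long induced cycles: graphs of bounded clique number and hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for all fixed $t$ and $\omega$, a connected vertex cover of minimum weight can be found in polynomial time in graphs that have no induced cycle longer than $t$ and no clique larger than $\omega$. For every fixed $\omega\ge 3$, this settles the complexity of the problem in $H$-free graphs of clique number at most $\omega$: it is polynomial if $H$ is a linear forest and NP-hard otherwise. In hypergraphs the cycle condition alone suffices. When the induced cycles of the incidence graph have bounded length, the weighted weak connected vertex cover, hitting set and set cover problems are polynomial. This extends the classical tractability of set cover for totally balanced matrices.

**Keywords:** Connected vertex cover; Chordality; Bipartite graphs; $H$-free graphs; Hypergraphs; Set cover

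## 1. Introduction

A *connected vertex cover* of a connected graph $G=(V,E)$ is a set of vertices that meets every edge and induces a connected subgraph. The problem MinCVC asks for one of minimum size. In *weighted* MinCVC the vertices have rational weights, of any sign, and the total weight is minimized.

Escoffier, Gourvès and Monnot [4] showed that MinCVC is polynomial in chordal graphs but APX-hard in bipartite graphs, although vertex cover is easy in both classes. They also introduced a hypergraph version that contains set cover. They asked in which other classes the connectivity requirement is harmless, and what happens with weights.

Their chordal algorithm uses the fact that every vertex cover of a biconnected chordal graph is connected. This fails once induced cycles of length four are allowed. We show that, when the clique number is bounded, the problem nevertheless stays polynomial under any fixed bound on the length of induced cycles. We say that a graph has *chordality at most $t$* if it has no induced cycle with more than $t$ vertices.

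### 1.1. Previous related works

MinCVC is NP-hard in planar graphs of maximum degree 4 [6]. Munaro [13] proved NP-hardness in line graphs of planar cubic bipartite graphs and in planar bipartite graphs of arbitrarily large girth. Hence the problem is NP-hard in $H$-free graphs, that is, graphs with no induced copy of $H$, unless $H$ is a *linear forest* (a disjoint union of paths). Polynomial algorithms are known for $sP_2$-free graphs [1], $(sP_1+P_5)$-free graphs [10] and AT-free graphs [12]. Longer forbidden paths are left open in [10].

For ordinary weighted vertex cover, Gartland et al. [7] gave a quasi-polynomial algorithm in graphs of bounded chordality. Set cover is polynomial for totally balanced matrices [5,8], whose incidence graphs have chordality at most 4. Those algorithms rely on the integrality of the linear relaxation, which is lost at chordality 6. Bounded chordality does not help for all related problems: Steiner tree and dominating set are NP-hard in bipartite graphs of chordality at most 4 [14].

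The closest work in method is the recent polynomial algorithm of Huang and Zhou [9] for list 3-coloring $P_t$-free graphs. We take several ideas from it:

- a closure operation and the way old data are forgotten (Lemma 6);
- the special role of common neighborhoods, and the use of measures that are small on all removable sets (Section 3.2);
- the combination of linear programming duality with sampling (Lemma 10).

Lemma 2 is due to Chudnovsky et al. [2]. Lemmas 3 and 4 adapt the tripods and the two-case analysis of [7]. We prove all of these lemmas in the form we need.

### 1.2. Our contribution

Our main result, Theorem 15, is that weighted MinCVC is polynomial in graphs of bounded chordality and bounded clique number. To our knowledge this was not known even for bipartite $P_t$-free graphs with $t$ an arbitrary constant.

There are two obstacles to applying the method of [9]. The first is that induced paths may be arbitrarily long. The second comes from connectivity. In a coloring problem, a set of vertices can be removed as soon as its color is known. A dense pair of sets can therefore be broken on either side, and [9] uses this freedom to keep subproblems short to describe. Here a vertex known to be in the cover cannot be removed until we know how it is connected, so this freedom is lost. We instead allow a subproblem to be replaced by a *larger* one, and measure progress on an auxiliary set that the algorithm never computes.

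The paper is organized as follows.

- Section 2 gives structural properties of graphs of bounded chordality.
- Section 3 explains which parts of an optimal solution are determined by a few vertices.
- Section 4 proves that boundedly many such parts form a balanced separator.
- Section 5 gives the algorithm and the dichotomy for $H$-free graphs of bounded clique number. It also shows that, with no bound on the clique number, a *given* vertex cover of a graph of bounded chordality can be made connected at minimum cost in polynomial time.
- Section 6 treats weak connected vertex cover, hitting set and set cover in hypergraphs whose incidence graph has bounded chordality.
- Section 7 lists open questions.

**Notations.** We write $n=|V|$. The open and closed neighborhoods of $v$ are $N(v)$ and $N[v]$. For a set $A$, we put $N(A)=\bigcup_{v\in A}N(v)$ and $N[A]=A\cup N(A)$. Two sets $A,B$ *touch* if $N[A]\cap B\neq\emptyset$. A set is *connected* if it induces a connected subgraph, and components are identified with their vertex sets.

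A *measure* on $V$ is a nonnegative function of total mass at most 1, extended additively to sets. It is a *distribution* if its total mass is 1. The integers $t\ge3$ and $\chi\ge2$ are fixed, and a *constant* is a number that depends only on them.

## 2. Structural properties

In this section all graphs have chordality at most $t$. We put $s=3t+1$.

### 2.1. Induced paths and separators

**Lemma 1.** *Let $P$ be an induced path and let $A$ be a connected set touching two vertices of $P$. Among any $t-1$ consecutive vertices of $P$ strictly between these two, at least one touches $A$.*

**Proof.** Otherwise $P$ has a subpath with at least $t-1$ inner vertices whose ends $x,y$ touch $A$ and whose inner vertices do not. Then $x,y\notin A$. Together with a shortest path from $x$ to $y$ with interior in $A$, this subpath forms an induced cycle longer than $t$. □

**Lemma 2** ([2])**.** *Let $K$ be a connected graph with a distribution $\mu$. There is a connected set $A$ of at most $t$ vertices such that every component of $K-N[A]$ has mass at most $1/2$.*

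**Proof.** We build an induced path $p_1,p_2,\dots$, starting from any vertex $p_1$ and from $D_0=V(K)$. Suppose that $K-N[\{p_1,\dots,p_i\}]$ has a component $D_i$ of mass greater than $1/2$. Then $D_i\subsetneq D_{i-1}$, the inclusion being strict because $D_{i-1}$ touches $p_i$. Choose $p_{i+1}\in D_{i-1}\setminus D_i$ with a neighbor in $D_i$. It is adjacent to $p_i$ and to no earlier vertex of the path.

The process ends with a path $P=p_1\dots p_j$ such that all components of $K-N[P]$ have mass at most $1/2$. If $j\le t$, take $A=V(P)$. Otherwise let $A$ consist of the last $t$ vertices of $P$.

Suppose that a component $D$ of $K-N[A]$ has mass greater than $1/2$. Then $D$ meets $D_{j-1}$ and touches some $p_i$ with $i\le j-t$. The connected set $D\cup D_{j-1}$ touches $p_i$ and $p_j$ but none of $p_{j-t+1},\dots,p_{j-1}$. This contradicts Lemma 1. □

**Lemma 3.** *Let $K$ be a connected set of a graph $G$ and let $x,y,z\in K$. There is a set $M\subseteq K$ with $|M|\le s$ and the following property. If a connected set $A$ of $G$ touches every path of $G[K]$ that joins two of $x,y,z$, then $A$ touches $M$.*

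**Proof.** In $G[K]$, take a shortest path $P$ from $x$ to $y$, and a shortest path $Q$ from $z$ to $P$. Let $u$ be the end of $Q$ on $P$. Let $M$ consist of the vertices at distance at most $t$ from $u$ along $P$ or along $Q$. Let $P_x$ and $P_y$ be the subpaths of $P$ from $u$ to $x$ and to $y$.

The set $A$ touches the union of any two of $P_x,P_y,Q$, so it touches at least two of these paths. Suppose that it does not touch $M$. By Lemma 1 it cannot touch both $P_x$ and $P_y$. By symmetry, assume that it touches $Q$ and $P_x$.

Let $u'$ be the neighbor of $u$ on $Q$. It is the only vertex of $Q-u$ with a neighbor on $P$, and its neighbors on $P$ are within distance 2 of $u$ along $P$. Follow $Q$ from $z$ to $u'$, go to the neighbor of $u'$ on $P_x$ closest to $x$, and continue to $x$. This path is induced. It contains two vertices touching $A$, and between them lie $t$ consecutive vertices of $M$. This contradicts Lemma 1. □

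We say that $A$ *splits* a triple of vertices in a graph $K$ if no two of its three entries lie in the same component of $K-N[A]$.

**Lemma 4.** *Let $K$ be a connected graph with a distribution $\mu$. One of the following holds:*

(i) *There is a connected set of at most $s$ vertices that splits a triple of independent $\mu$-random vertices with probability at least $1/12$.*

(ii) *There is a family of pairwise touching sets of size $t$ such that, whenever $S$ meets all of them, every component of $K-S$ has mass at most $5/6$.*

**Proof.** For (i) it suffices to find a connected set $A^*$ with $|A^*|\le s$ such that all components of $K-N[A^*]$ have mass at most $1/2$, and at most one has mass above $1/3$. The probability of splitting is then at least $\frac12\cdot\frac16$.

Take $A$ from Lemma 2. We may assume that some component $D$ of $K-N[A]$ has mass above $1/3$, since otherwise $A^*=A$ works. Apply Lemma 2 to $K$ with $\mu$ conditioned on $D$, obtaining $A'$. Each component of $K-N[A']$ contains at most half of the mass of $D$, so it has mass at most $5/6$.

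Suppose first that the distance between $A$ and $A'$ is at most $t+2$. Let $A^*$ consist of $A$, $A'$ and a shortest path between them. The components of $K-N[A^*]$ inside $D$ have mass at most $1/4$. The others have mass at most $1/2$ each, and less than $2/3$ in total. So (i) holds.

Otherwise, call a *link* an induced path from $N[A]$ to $N[A']$ with no inner vertex in $N[A]\cup N[A']$. A link has more than $t$ vertices. Its *head* is the set of its first $t$ vertices. A connected set of mass above $5/6$ meets both $N[A]$ and $N[A']$, so it contains a link. It remains to show that the heads of any two links $P,P'$ touch.

The connected set $A\cup V(P')\cup A'$ touches both ends of $P$. By Lemma 1 it touches a vertex in one of the positions $2,\dots,t$ of $P$. Hence some vertex $v$ of $P'$ touches the head of $P$. If $v$ is in the head of $P'$, we are done. If not, the union of $A$ and the head of $P$ is a connected set that touches both $v$ and the first vertex of $P'$. By Lemma 1 it touches a vertex in one of the positions $2,\dots,t$ of $P'$. That vertex does not touch $A$, so it touches the head of $P$. □

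### 2.2. Sampling

A set of vertices is *$j$-simple* if it is a Boolean combination of at most $j$ sets of the form $N(v)$ or $\{v\}$.

We use three standard facts; see [15] and [11, Chapter 5].

- Boolean combinations of boundedly many members of a set system of bounded VC-dimension form a system of bounded VC-dimension.
- The dual of a system of bounded VC-dimension has bounded VC-dimension.
- For all $d$ and $\varepsilon>0$ there is an integer $\nu$ with the following property. Given a finite system of VC-dimension at most $d$ and a distribution on its points, some sequence of $\nu$ points of positive mass estimates the mass of every set with error less than $\varepsilon$.

**Lemma 5.** *For all $j$ and $\varepsilon>0$ there is an integer $\nu(j,\varepsilon)\ge1$, depending also on $t$ and $\chi$, such that the following hold in every $\chi$-colorable graph of chordality at most $t$.*

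(i) *For every measure, there is a set of at most $\nu(j,\varepsilon)$ vertices of positive mass that meets every $j$-simple set of mass at least $\varepsilon$.*

(ii) *For every random $j$-simple set $X$, there is a sequence of $\nu(j,\varepsilon)$ possible values of $X$ such that, for each vertex $v$, the fraction of them containing $v$ differs from $\Pr[v\in X]$ by less than $\varepsilon$.*

**Proof.** By the facts above, it suffices to bound the VC-dimension of the neighborhoods. Suppose that they shatter a large set. They then shatter a large subset $Y$ of one color class. For each pair $e\subseteq Y$, choose a vertex $v_e$ with $N(v_e)\cap Y=e$. If $Y$ is large enough, Ramsey's theorem gives $y_1,\dots,y_t\in Y$ such that all the corresponding vertices $v_e$ have the same color. Then $y_1,v_{y_1y_2},y_2,\dots,y_t,v_{y_ty_1}$ is an induced cycle of length $2t$, a contradiction. □

## 3. Partial descriptions of an optimal solution

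From now until Theorem 15, $G$ is a connected graph with at least one edge and chordality at most $t$. We fix a proper coloring with classes $V_1,\dots,V_\chi$. It is used only in the analysis.

Scale the weights to integers and replace the weight $w_i$ of the $i$th vertex by $2^{n+1}w_i+2^i$. Distinct sets now have distinct weights, and the optimal solution is also optimal for the original weights. Let $C$ be this solution, and let $I=V\setminus C$. The set $I$ is independent.

### 3.1. Resolved vertices

A set $F$ is *closed* if it contains every vertex that has both a neighbor in $F\cap I$ and a neighbor in $F\cap C$. Any such vertex belongs to $C$. Let $\mathrm{cl}(F)$ be the smallest closed superset of $F$.

**Lemma 6.** *Let $L$ be a component of $G-\mathrm{cl}(F)$. For every $Y\subseteq V$,*
$$\mathrm{cl}(F\cup Y)\cap L\subseteq \mathrm{cl}\bigl(F\cup(Y\cap L)\bigr).$$
*In particular, if $Y$ is disjoint from $L$, then so is $\mathrm{cl}(Y)$.*

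**Proof.** Let $F'$ be the right-hand side. If a vertex of $L$ has a neighbor outside $L$, that neighbor lies in $\mathrm{cl}(F)\subseteq F'$. Hence $F'\cup(V\setminus L)$ is closed. It also contains $F\cup Y$. □

For $T\subseteq V$, two vertices are in the same *$T$-cell* if they have the same neighbors in $T$. Let $D(T)$ be the union of $T$ and of all $T$-cells $X$ that satisfy both of the following conditions:

- the vertices of $X$ have a neighbor in $T\cap C$;
- $X\subseteq C$ or $X\subseteq I$.

The set of vertices *resolved* by $T$ is $R(T)=\mathrm{cl}(D(T))$.

**Lemma 7.** *The following properties hold:*

(i) *If $T\subseteq T'$, then $R(T)\subseteq R(T')$.*

(ii) *Every component of $G[R(T)\cap C]$ contains a vertex of $T$.*

(iii) *Given a set $T$ of bounded size, but not $C$, one can list in polynomial time a bounded number of* candidates, *one of which is the pair $(R(T),R(T)\cap C)$.*

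**Proof.** For (i), the $T'$-cells refine the $T$-cells.

For (ii), every vertex of $D(T)\setminus T$ has a neighbor in $T\cap C$. Every vertex added by the closure has a neighbor in $C$ that was present earlier.

For (iii), guess which vertices of $T$ are in $C$. For each of the at most $2^{|T|}$ cells, guess whether it lies in $C$, in $I$, or in neither. Then compute the closure, placing each added vertex in $C$. □

### 3.2. Tiles

We fix the following constants, in this order:
$$\theta=\frac1{100},\qquad \eta=\frac1{50s},\qquad \ell=\nu(2s,\eta),\qquad \kappa=\frac{2(\ell+1)}{\theta},\qquad \alpha=\frac{\eta}{(2\kappa+3)s^2},\qquad \beta=\frac{\alpha}{4\chi},$$
$$m=\max\{\nu(2,\beta\theta/4),\lceil1/\alpha\rceil\},\qquad \rho=\min\{\beta2^{-m-1},\alpha\beta/2\},\qquad h=(\ell+1)\,\nu(m,\rho).$$

By Lemma 5(i), every measure has a *net*: a set of at most $m$ vertices of positive mass that meets every set $N(u)$ or $N(u)\setminus N(v)$ of mass at least $\beta\theta/4$.

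There are two kinds of *tiles*.

- A *basic tile* is a singleton, or a set $N(x)\cap N(y)$ with $x\in I$ and $y\in C$.
- A *dense tile* is a $T$-cell $X$, for some $T$ with $|T|\le m$, that has a *witness*. A witness is a distribution $r$ on an independent subset of $C$ such that $r(N(v))\ge1-\theta/4$ for all $v\in X$, and every basic tile has $r$-mass at most $\alpha/2$.

All tiles are $m$-simple. Each basic tile lies in the closure of at most two vertices.

**Lemma 8.** *If $r$ is a witness, then $\{v: r(N(v))>\alpha\}\subseteq R(T)$ for some $T$ with $|T|\le m$. Consequently, every tile is contained in $R(T)$ for some $T$ with $|T|\le m$.*

**Proof.** Let $T\subseteq C$ be a net for $r$, and let $r(N(v))>\alpha$. Then $v$ has a neighbor in $T$. Let $u$ be a vertex such that exactly one of $u,v$ belongs to $C$. The set $N(u)\cap N(v)$ is a basic tile, so $r(N(v)\setminus N(u))>\alpha/2$. Hence $T$ meets $N(v)\setminus N(u)$, and $u$ is not in the cell of $v$. This cell therefore lies in $C$ or in $I$, and $v\in D(T)$. □

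A measure is *light* if every tile has mass at most $\rho$.

**Lemma 9.** *If $p$ and $q$ are light, then $\sum_v p(v)\,q(N(v))\le\alpha$.*

**Proof.** Suppose not. The sum is symmetric in $p$ and $q$, and every edge has an end in $C$. After exchanging $p$ and $q$ if necessary, the restriction $q'$ of $q$ to some set $C\cap V_i$ satisfies
$$\sum_vp(v)\,q'(N(v))>\frac{\alpha}{2\chi}=2\beta .$$
Hence $Y=\{v:q'(N(v))\ge\beta\}$ has $p(Y)>\beta$.

Let $T$ be a net for $q'$. Some $T$-cell $X$ that meets $Y$ has $p(X)\ge\beta2^{-m}>\rho$. Take $x\in X\cap Y$, and let $r$ be $q'$ conditioned on $N(x)$. For $v\in X$, the set $N(x)\setminus N(v)$ avoids $T$. Its $q'$-mass is therefore below $\beta\theta/4$, which gives $r(N(v))\ge1-\theta/4$. Every basic tile has $r$-mass at most $\rho/\beta\le\alpha/2$. So $X$ is a dense tile with $p(X)>\rho$, a contradiction. □

## 4. Balanced separators made of tiles

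### 4.1. The separation theorem

In this subsection, $G'$ is an induced subgraph of $G$, and $r$ is a measure on $V(G')$, possibly zero, such that
$$r(N[v])\le\alpha\qquad\text{for all } v\in V(G').\tag{1}$$
A set $S\subseteq V(G')$ is *small* if it is covered by at most $\nu(m,\rho)$ tiles and $r(S)\le1/\kappa$.

**Lemma 10.** *Let $\mathcal O$ be a family of nonempty subsets of $V(G')$, each of size at most $s$. One of the following holds:*

(i) *Some small set meets every member of $\mathcal O$.*

(ii) *There is a random member $O$ of $\mathcal O$ such that $H=\{v\in V(G'):\Pr[v\in N[O]]\ge\eta\}$ is small.*

*If the members of $\mathcal O$ pairwise touch, then* (i) *holds.*

**Proof.** Consider the linear program with nonnegative variables $y_O$ for $O\in\mathcal O$ and $p(v)$ for $v\in V(G')$:
$$\max\sum_Oy_O\quad\text{subject to}\quad\frac1s\sum_{O\ni v}y_O\le p(v)+\kappa r(v)\ \text{ for all }v,\qquad p(X)\le\rho\ \text{ for all tiles }X.$$
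It is feasible, and it is bounded because singletons are tiles.

Suppose that its value is less than 1. By duality, there are nonnegative numbers $f(v)$ and $z_X$ such that
$$\sum_{v\in O}f(v)\ge s\ \text{ for all }O,\qquad \sum_{X\ni v}z_X\ge f(v)\ \text{ for all }v,\qquad \kappa\sum_vr(v)f(v)+\rho\sum_Xz_X<1 .$$
The set $S=\{v:f(v)\ge1\}$ meets every member of $\mathcal O$, and $r(S)\le1/\kappa$. A tile drawn with probability proportional to $z_X$ contains any given vertex of $S$ with probability at least $\rho$. By Lemma 5(ii), $S$ is small, so (i) holds.

Suppose now that the value is at least 1. After scaling down, $y$ defines a random member $O$. Put $q(v)=\Pr[v\in O]/s$. Replacing $p$ by $\min(p,q)$, we see that the measure $q$ is *tame*, meaning that $p\le q\le p+\kappa r$ for some light measure $p$.

Define the symmetric form $\langle q,q'\rangle=\sum_vq(v)\,q'(N[v])$. Let $q,q'$ be tame measures on $V(G')$ with light parts $p,p'$. Lemma 9 and (1) give
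$$\langle q,q'\rangle=\langle p,p'\rangle+\langle q-p,q'\rangle+\langle p,q'-p'\rangle\le(\alpha+\rho)+2\kappa\alpha<\frac{\eta}{s^2}.\tag{2}$$

Every $v\in H$ has $q(N[v])\ge\eta/s$. Consider the same linear program for the family of singletons of $H$. If its value were at least 1, we would obtain a tame measure $q'$ on $H$ of total mass $1/s$. Then $\langle q,q'\rangle\ge\eta/s^2$, contradicting (2). So its value is less than 1, and $H$ is small. This proves (ii).

Finally, suppose that the members pairwise touch and that (ii) holds. Every member has a vertex that touches $O$ with probability at least $1/s\ge\eta$. Thus $H$ meets every member. □

**Theorem 11.** *Assume* (1)*, and let $\mu$ be a distribution on $V(G')$. There is a set $S\subseteq V(G')$, covered by at most $h$ tiles, such that $r(S)\le\theta/2$ and every component of $G'-S$ has $\mu$-mass at most $1-\theta$.*

**Proof.** A union of at most $\ell+1$ small sets is covered by $h$ tiles and has $r$-mass at most $\theta/2$. Suppose, for a contradiction, that deleting any such union from $G'$ leaves a *big* component, that is, one of $\mu$-mass greater than $1-\theta$.

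For a small set $Z$, let $K_Z$ be the big component of $G'-Z$. Apply Lemma 4 to $G[K_Z]$, with $\mu$ conditioned on $K_Z$. In case (ii), Lemma 10 gives a small set $Z'$ that meets the whole family. Then $G'-Z-Z'$ has no big component, which is impossible. So case (i) holds. It gives a connected set $A_Z\subseteq K_Z$ with $|A_Z|\le s$. A triple of independent $\mu$-random vertices lies in $K_Z$, and is split there by $A_Z$, with probability at least $(1-\theta)^3/12$.

Apply Lemma 10 to the family of all sets $A_Z$. No small set meets all of them, since $Z\cap A_Z=\emptyset$. We thus obtain a random member and a small set $H$ as in Lemma 10(ii). The sets $N[A_Z]$ are $2s$-simple. By Lemma 5(ii), there are small sets $Z_1,\dots,Z_\ell$ such that
$$\text{every vertex of } G'-H \text{ touches } A_{Z_i} \text{ for fewer than } 2\eta\ell \text{ indices } i.\tag{3}$$

Let $K$ be the big component of $G'-H-Z_1-\dots-Z_\ell$. It is contained in every $K_{Z_i}$. For each $i$, a random triple lies in $K$ and is split by $A_{Z_i}$ in $G[K_{Z_i}]$ with probability at least
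$$\frac{(1-\theta)^3}{12}-3\theta>\frac1{20}.$$
By averaging, some triple $x,y,z\in K$ is split for at least $\ell/20$ indices $i$. For each such index, $A_{Z_i}$ touches every path of $G[K]$ that joins two of $x,y,z$. It therefore touches the set $M\subseteq K$ given by Lemma 3. By (3), however, $M$ touches $A_{Z_i}$ for fewer than $2\eta\ell s=\ell/25$ indices. This is a contradiction. □

### 4.2. Covering a dense tile from outside

The next lemma applies Theorem 11 to the witness of a dense tile.

**Lemma 12.** *For every dense tile $X$ there is a set $T_X$, with $|T_X|\le(h+1)m$, that has the following property. For every component $K$ of $G-R(T_X)$, there is a set $A_{X,K}$ of at most $m$ vertices such that*
$$X\subseteq N[A_{X,K}]\qquad\text{and}\qquad N[A_{X,K}]\cap K=\emptyset .$$

**Proof.** Let $r$ be a witness of $X$. Put $H=\{v:r(N(v))>\alpha\}$ and $G'=G-H$. The support of $r$ is independent, and each vertex has mass at most $\alpha/2$. Hence the support lies in $G'$, and (1) holds.

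Apply Theorem 11 with $\mu=r$, obtaining $S$. By Lemmas 8 and 7(i), we have $H\cup S\subseteq R(T_X)$ for some set $T_X$ of at most $(h+1)m$ vertices.

A component $K$ of $G-R(T_X)$ lies in a component $K'$ of $G'-S$. Every vertex of $N[K]$ of positive mass belongs to $K'\cup S$. So $r(N[K])\le1-\theta/2$, and therefore $r(N(v)\setminus N[K])\ge\theta/4$ for every $v\in X$. Let $A_{X,K}$ be a net for the restriction of $r$ to $V\setminus N[K]$. □

## 5. Graphs of bounded chordality and bounded clique number

### 5.1. Positions

A *position* consists of:

- a set $B$ of vertices, called *seeds*;
- a set $A$ of vertices, called *guards*, and for each $a\in A$ a set $T_a$ of at most $(h+1)m$ vertices;
- a component $U$ of $G-R(T)$, called the *region*, where $T=B\cup\bigcup_{a\in A}T_a$.

We require that, for every guard $a$, the component of $G-R(T_a)$ containing $U$ is disjoint from $N[a]$. The *size* of the position is $|A|+|B|$.

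The region is disjoint from $B\cup N[A]$. By Lemma 6, it lies in a component $W$ of $G-\mathrm{cl}(B\cup N[A])$. We call $W$ the *territory* of the position.

Regions are the subproblems of the algorithm, and territories measure its progress. When a guard $a$ is forgotten, so is $T_a$, and the region may grow. The next lemma shows that the territory still shrinks. Put
$$g=2+(\chi+1)hm+\chi m,\qquad k=2g/\theta,\qquad k^+=(k+g)(h+1)m .$$

**Lemma 13.** *For every position of size at most $k$, there is a set $T^+\supseteq T$, with $|T^+|\le k^+$ and $T^+\cap C\ne\emptyset$, that has the following property. Every component $P$ of $G-R(T^+)$ inside $U$ is contained in the region of a position of size at most $k$ whose territory is a proper subset of $W$.*

**Proof.** *Construction of $T^+$.* If $B\neq\emptyset$, apply Theorem 11 with $G'=G$, $r=0$ and $\mu$ uniform on $B$. Call the resulting set $S_0$.

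Next consider each set $A_i=A\cap V_i$. If $|A_i|\le m$, put $A_i^0=A_i$. Otherwise, let $r_i$ be uniform on $A_i$, let $A_i^0\subseteq A_i$ be a net for $r_i$, and put $H_i=\{v:r_i(N(v))>\alpha\}$. Then $H_i\subseteq N[A_i^0]$. Since $A_i$ is independent and $|A_i|>1/\alpha$, the graph $G-H_i$ contains $A_i$ and satisfies (1) for $r_i$. Apply Theorem 11 to this graph with $\mu=r=r_i$, and call the resulting set $S_i$.

Cover all the sets $S_i$ so defined, including $S_0$, by a family $\mathcal X$ of at most $(\chi+1)h$ tiles. Let $B^+$ consist of one vertex of $U$, one vertex of $C$, and the vertices that define the basic tiles of $\mathcal X$. Let $T^+$ be the union of $T$, $B^+$ and the sets $T_X$ of Lemma 12 for the dense tiles $X\in\mathcal X$. Then $|T^+|\le k^+$.

*The new position.* Fix a component $P\subseteq U$ of $G-R(T^+)$. For each dense tile $X\in\mathcal X$, let $K_X$ be the component of $G-R(T_X)$ containing $P$. Put
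$$A^+=\bigcup_iA_i^0\ \cup\ \bigcup_XA_{X,K_X},\qquad F=B^+\cup N[A^+].$$
Then $|A^+|+|B^+|\le g$, and $\mathrm{cl}(F)$ contains all the sets $S_i$ and $H_i$. The set $P$ is disjoint from $F$. By Lemma 6, it lies in a component $L$ of $G-\mathrm{cl}(F)$. Define
$$B'=B^+\cup(B\cap L),\qquad A'=A^+\cup\{a\in A:N[a]\cap L\ne\emptyset\}.$$

Each guard in $A'\cap A$ keeps its set $T_a$. Every other guard $a\in A'$ belongs to some $A_{X,K_X}$ and receives $T_a=T_X$. The resulting set $T'$ is contained in $T^+$, so $P$ lies in a component $U'$ of $G-R(T')$. For each $a\in A'$, the component of $G-R(T_a)$ containing $U'$ is the one containing $P$, and it avoids $N[a]$. We have therefore defined a position with region $U'\supseteq P$.

*Its size.* If $B\ne\emptyset$, then $L$ lies in a component of $G-S_0$, so $|B\cap L|\le(1-\theta)|B|$. If $|A_i|>m$, then $L$ lies in a component of $G-H_i-S_i$. Any guard of $A_i$ that touches $L$ belongs to that component or to $S_i$, so there are at most $(1-\theta/2)|A_i|$ such guards. The remaining sets $A_i$ are contained in $A^+$. Hence
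$$|A'|+|B'|\le(1-\theta/2)k+g=k .$$

*Its territory.* The new territory $W'$ is connected, contains $P$ and avoids $\mathrm{cl}(F)$. So $W'\subseteq L$. Put $Y=B\cup N[A]$. The set $B'\cup N[A']$ contains $F\cup(Y\cap L)$. By Lemma 6, $W'$ therefore avoids $\mathrm{cl}(Y)$. Since it contains $P\subseteq W$, we get $W'\subseteq W$. The inclusion is strict because $B^+$ contains a vertex of $U$. □

### 5.2. The algorithm

We first explain how solutions on different components are combined. Let $(R^+,C^+)$ be a candidate for a set $T^+$, as in Lemma 7(iii). Let $Q$ be a union of components of $G-R^+$. A set $Y\subseteq Q$ is *admissible for $Q$* if

- $Y\cup C^+$ covers every edge with an end in $Q$, and
- every component of $G[Y\cup C^+]$ meets $T^+\cap C^+$.

The *type* of $Y$ is the partition of $T^+\cap C^+$ given by these components. When $|T^+|\le k^+$, the number of types is bounded by a constant.

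**Lemma 14.** *Suppose that $R^+=R(T^+)$, $C^+=R^+\cap C$ and $T^+\cap C\neq\emptyset$. Then $C\cap Q$ is admissible for $Q$, and it is the lightest admissible set of its type.*

**Proof.** Every neighbor of $Q$ outside $Q$ belongs to $R^+$. Hence $(C\cap Q)\cup C^+$ covers the edges with an end in $Q$. Moreover, a path of $G[C]$ from $C\cap Q$ to $T^+\cap C$ first leaves $Q$ at a vertex of $C^+$. Admissibility now follows from Lemma 7(ii).

Let $Y$ be admissible and of the same type as $C\cap Q$. Then $C'=(C\setminus Q)\cup Y$ is a vertex cover. By Lemma 7(ii), two vertices of $C^+$ are connected in $G[Y\cup C^+]$ exactly when they are connected in $G[(C\cap Q)\cup C^+]$. So every path of $G[C]$ with both ends outside $Q$ can be rerouted inside $C'$. Every vertex of $Y$ is also connected to $C^+$ inside $C'$. Thus $C'$ is a connected vertex cover. As $C$ is the unique optimum, either $Y=C\cap Q$ or $Y$ is heavier than $C\cap Q$. □

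The algorithm maintains a pool $\mathcal P$ of vertex sets.

---

**Algorithm** `Pool`. Input: the weighted graph $G$.

1. Set $\mathcal P:=\{\emptyset\}$.
2. Perform $n$ rounds. In each round, consider all sets $T\subseteq T^+\subseteq V$ with $|T^+|\le k^+$, all candidates $(R^-,C^-)$ for $T$ and $(R^+,C^+)$ for $T^+$, and all components $U$ of $G-R^-$. For each choice:
   - 2.1. Let $P_1,\dots,P_q$ be the components of $G-R^+$ contained in $U$. Set $\mathcal Y_0:=\{\emptyset\}$.
   - 2.2. For $i=1,\dots,q$, consider the sets $Y\cup(S\cap P_i)$, with $Y\in\mathcal Y_{i-1}$ and $S\in\mathcal P$, that are admissible for $P_1\cup\dots\cup P_i$. Let $\mathcal Y_i$ contain the lightest of each type.
   - 2.3. Add $Y\cup C^+$ to $\mathcal P$ for every $Y\in\mathcal Y_q$.
3. Output the lightest connected vertex cover in $\mathcal P$.

---

**Theorem 15.** *For all fixed $t$ and $\omega$, weighted MinCVC is polynomial in connected graphs of chordality at most $t$ and clique number at most $\omega$.*

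**Proof.** Chudnovsky, Scott and Seymour [3] proved that the chromatic number of these graphs is bounded by a function of $t$ and $\omega$. Let $\chi$ be such a bound, and run `Pool`. Each round examines $n^{O(k^+)}$ choices, and each choice adds a bounded number of sets to the pool. So the pool size and the running time are polynomial.

Call a set $U$ *solved* if some $S\in\mathcal P$ satisfies $S\cap U=C\cap U$. Every subset of a solved set is solved. We claim that the region of any position of size at most $k$ with territory $W$ is solved after $|W|$ rounds. The proof is by induction on $|W|$.

Take such a position, and take $T^+$ from Lemma 13. In round $|W|$, the algorithm considers $T$, $T^+$, the correct candidates and the region $U$. Since $R(T)\subseteq R(T^+)$, the components $P_1,\dots,P_q$ partition $U\setminus R(T^+)$. By Lemma 13 and the induction hypothesis, each $P_i$ is contained in a solved set, so it is solved. (If $|W|=1$, Lemma 13 implies that $q=0$.)

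Lemma 14 now gives, successively for $i=1,\dots,q$,
$$C\cap(P_1\cup\dots\cup P_i)\in\mathcal Y_i .$$
Step 2.3 therefore adds a set that agrees with $C$ on $U$. This proves the claim.

The position with no seeds and no guards has region and territory $V$. Hence $C\in\mathcal P$ after $n$ rounds, and the algorithm outputs $C$. □

Vertices can be forced into the solution by giving them sufficiently negative weights. We use this below.

### 5.3. Two consequences

**Corollary 16.** *Fix $\omega\ge3$ and a graph $H$. In $H$-free graphs of clique number at most $\omega$, MinCVC is polynomial, even with weights, if $H$ is a linear forest. Otherwise it is NP-hard.*

**Proof.** A linear forest with $p$ vertices is an induced subgraph of every cycle longer than $2p$. So $H$-free graphs have bounded chordality, and Theorem 15 applies.

Any other graph $H$ contains a cycle or an induced $K_{1,3}$. In the first case, bipartite graphs of large girth are $H$-free. In the second case, line graphs of cubic bipartite graphs are $H$-free and have clique number 3. MinCVC is NP-hard in both classes [13]. □

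The next statement needs no bound on the clique number.

**Corollary 17.** *Fix $t$. Given a connected weighted graph of chordality at most $t$ and a vertex cover $S$, a minimum weight connected vertex cover containing $S$ can be found in polynomial time.*

**Proof.** As in [4], contract each component of $G[S]$ to one vertex. The resulting graph is bipartite. Its chordality is at most $t$, because an induced cycle of length at least 4 through a contracted edge lifts to an induced cycle through one or both ends of that edge. The connected supersets of $S$ correspond to the connected vertex covers that contain all contracted vertices. Apply Theorem 15 with $\omega=2$. □

Equivalently, node-weighted Steiner tree is polynomial in graphs of bounded chordality when no two non-terminals are adjacent. Without that condition it is NP-hard [14].

## 6. Connected vertex cover in hypergraphs

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with at least one hyperedge and no empty hyperedge. A *hitting set* is a set $S\subseteq V$ that meets every hyperedge. Following [4], a hitting set $S$ of a connected hypergraph is a *weak connected vertex cover* if the hypergraph $(S,\{e\cap S:e\in\mathcal E\})$ is connected. The corresponding minimization problem is denoted by MinWCVC.

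The *incidence graph* of $\mathcal H$ is the bipartite graph on $V\cup\mathcal E$ in which $v$ is adjacent to $e$ when $v\in e$. For $j\ge3$, its induced cycles of length $2j$ are the *special cycles* of $\mathcal H$ of length $j$. These are the cyclic sequences $v_1,e_1,\dots,v_j,e_j$ of distinct elements with $e_i\cap\{v_1,\dots,v_j\}=\{v_i,v_{i+1}\}$, indices taken modulo $j$. Hypergraphs with no special cycle are called *totally balanced*. In the results below, degrees and hyperedge sizes are unrestricted.

**Theorem 18.** *For every fixed $j\ge2$, weighted MinWCVC is polynomial in connected hypergraphs with no special cycle longer than $j$.*

**Proof.** The case of a single hyperedge is trivial, so assume $|\mathcal E|\ge2$. The incidence graph is bipartite and has chordality at most $2j$, and $\mathcal E$ is a vertex cover of it. A set $S\subseteq V$ is a weak connected vertex cover of $\mathcal H$ exactly when $S\cup\mathcal E$ is connected in the incidence graph. Apply Theorem 15, forcing $\mathcal E$ into the solution. □

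**Corollary 19.** *For every fixed $j\ge2$, the weighted hitting set and weighted set cover problems are polynomial in hypergraphs with no special cycle longer than $j$.*

**Proof.** Add the hyperedge $V$. As observed in [4], the weak connected vertex covers of the new hypergraph are the hitting sets of the old one. The new hyperedge lies on no special cycle, so Theorem 18 applies. Set cover is hitting set in the dual hypergraph, which has the same incidence graph. □

## 7. Conclusion and open questions

We proved that weighted MinCVC is polynomial when both the chordality and the clique number are bounded. For hypergraphs, a bound on the length of special cycles makes the weighted weak connected vertex cover, hitting set and set cover problems polynomial.

We did not remove the bound on the clique number from Theorem 15, so that theorem does not subsume the chordal algorithm of [4]. The bound is used twice: to sample (Lemma 5), and to find independent sets among witnesses and among guards (Lemmas 9 and 13). Is MinCVC polynomial in all graphs of bounded chordality? A positive answer would give the same result for vertex cover, by adding a universal vertex.

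The exponent of our algorithm is very large. It would be useful to determine its true dependence on $t$, starting with set cover. It is also natural to ask whether Corollary 19 extends to the satisfiability of formulas whose incidence graph has bounded chordality.
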